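\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title[Nonlinear panels under misspecification]{Estimation and inference for nonlinear panel data models under misspecification when $T$ is of order $\log n\log\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how many time periods are needed to overcome the incidental parameters problem in nonlinear panel data models that may be misspecified. Individuals are independent, and given the individual effect each time series is stationary and geometrically $\alpha$-mixing, with otherwise unknown dynamics. First, for bounded analytic criterion functions, we construct an estimator of the pseudo-true parameter whose incidental parameters bias is at most of order $\exp(-\gamma T/\log T)$ and whose asymptotic variance is that of the fixed effects estimator. Inference based on the clustered covariance matrix is then valid as soon as $T\ge C\log n\log\log n$, whatever the degree of misspecification. Second, we show that this condition is optimal up to the constant. In the fixed effects logit model, two data generating processes can give exactly the same distribution to a panel of length $T$ while their pseudo-true parameters differ by $\exp(-C T/\log T)$. Hence the panel length required for root-$n$ estimation is of exact order $\log n\log\log n$.
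\end{abstract}

\maketitle

\section{Introduction}

A misspecified likelihood still estimates a well-defined quantity, the pseudo-true parameter that gives the best approximation to the distribution of the data (White, 1982). Galvao and Kato (2014) developed this view for linear panel data models with individual effects. They assumed independence across the $n$ individuals, and stationarity and mixing across the $T$ periods conditional on the individual effect, but no model. They showed that the fixed effects (FE) estimator has a bias of order $T^{-1}$ for the pseudo-true parameter, and that its stochastic error is of order $(nT)^{-1/2}$ or $n^{-1/2}$ according to the degree of misspecification. After a jackknife correction, inference is valid if $n/T^{3}\to0$ or $n/T^{4}\to0$, respectively.

Growth conditions of this kind are the main limitation of large-$T$ methods, since $n$ is usually much larger than $T$. They arise from the incidental parameters problem (Neyman and Scott, 1948). In nonlinear models the problem is harder, because the bias involves moments of the individual time series of every order. When the model is not trusted, all that is known about these moments comes from the mixing condition. It is therefore natural to ask how short a panel can be if stationarity and mixing are all that is assumed about the dynamics.

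This paper answers the question for geometric mixing rates, and has two goals. The first is to remove as much of the bias as possible. For bounded analytic criterion functions, which include static and dynamic logit and probit with bounded regressors, we construct an estimator whose bias is $O\{\exp(-\gamma T/\log T)\}$ for some $\gamma>0$. Its leading stochastic term is that of the FE estimator. It is asymptotically normal around the pseudo-true parameter, and the clustered covariance matrix (CCM) estimator of Arellano (1987) is valid, provided that
\begin{equation}
T\ \ge\ C\log n\,\log\log n. \label{growth}
\end{equation}

The second goal is to show that nothing better is possible. We exhibit two data generating processes that satisfy all our conditions and cannot be distinguished from $T$ periods, however large $n$ is, but whose pseudo-true logit coefficients differ by $\exp(-CT/\log T)$. So (\ref{growth}), including the iterated logarithm, is necessary up to the constant. The factor $\log T$ has the same origin in both results: serial dependence must be dealt with separately on each of about $\log T$ time scales.

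The closest earlier results are of two types. Under serial dependence of unknown form, Hahn and Kuersteiner (2011), Arellano and Hahn (2016), Dhaene and Jochmans (2015) and Okui and Yanagi (2019) remove a fixed number of terms of the bias, which requires $T$ to grow like a power of $n$. Corrections of arbitrary or infinite order have been developed with more structure. Dhaene and Weidner (2023), Bonhomme, Jochmans and Weidner (2024, 2026) and Beyhum, Dhaene, Pakel and Weidner (2026) work with a specified distribution of the outcomes given the individual effect. Bonhomme, Jochmans, Newey and Weidner (2026) obtain moment conditions that are orthogonal to any given order, using products over distinct observations. To our knowledge, neither the bias rate $\exp(-\gamma T/\log T)$ under unknown dependence nor its optimality appears in this literature.

The rest of the paper is arranged as follows. Section 2 defines the pseudo-true parameter and states the conditions. Section 3 constructs the estimator and gives its asymptotic properties. Section 4 treats inference and the necessity of (\ref{growth}). Section 5 concludes. Proofs are in the Appendix.

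{\bf Notation}: We write $\|\cdot\|$ for the norm of the space at hand, $\|\cdot\|_{q}$ for the $L^{q}$ norm of a random variable, and $v^{\otimes2}=vv'$. The $k$-th derivative $D^{k}f(x)$ is a symmetric $k$-linear map and carries the multilinear operator norm. For a sequence $\{z_t\}$, $\alpha(k)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over all $t$, $A\in\sigma(z_s:s\le t)$ and $B\in\sigma(z_s:s\ge t+k)$.

{\bf Note on asymptotics}: Limits are taken as $n\to\infty$ with $T=T_n\to\infty$. No upper bound is placed on $T$.

\section{The pseudo-true parameter under misspecification}

We observe $z_{it}$ for $i\le n$ and $t\le T$. The vector $z_{it}$ may contain lagged variables, and $c_i$ is an unobserved individual effect. Both take values in Polish spaces. The researcher chooses a measurable criterion $\ell(z,\beta,a)$, where $\beta\in\mathcal B\subset\mathbb R^{p}$ is common to all individuals and $a\in\mathcal A\subset\mathbb R^{p'}$ is individual specific. The sets $\mathcal B$ and $\mathcal A$ are compact rectangles. The FE estimator maximizes $\sum_i\max_a\sum_t\ell(z_{it},\beta,a)$. Its population counterpart is
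\[
\beta_0=\arg\max_{\beta\in\mathcal B}Q(\beta),\quad Q(\beta)=\E\Big[\max_{a\in\mathcal A}\Lambda_i(\beta,a)\Big],\quad \Lambda_i(\beta,a)=\E[\ell(z_{it},\beta,a)\mid c_i].
\]
We call $\beta_0$ the pseudo-true parameter. It is the true parameter if $\ell$ is a correctly specified log likelihood. Fix positive constants $\kappa,r,M,\lambda$. We impose the following conditions.

\begin{description}
\item[(A1)] $(c_i,z_{i1},z_{i2},\dots)$, $i\ge1$, are i.i.d. Given $c_i$, the process $\{z_{it}\}$ is stationary, and $\alpha(k\mid c_i)\le e^{-\kappa k}$ a.s.\ for all $k\ge1$.
\item[(A2)] For each $z$, the real function $\ell(z,\cdot,\cdot)$ extends to a holomorphic function bounded by $M$ on $\Omega_r=\{\zeta\in\mathbb C^{p+p'}:\operatorname{dist}(\zeta,\mathcal B\times\mathcal A)<r\}$.
\item[(A3)] Almost surely, for each $\beta\in\mathcal B$ there is $a_i(\beta)\in\mathcal A$, at distance at least $r$ from the boundary, such that $\Lambda_i(\beta,a)\le\Lambda_i(\beta,a_i(\beta))-\lambda\|a-a_i(\beta)\|^2$ on $\mathcal A$.
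\item[(A4)] $\beta_0$ is at distance at least $r$ from the boundary of $\mathcal B$, and $Q(\beta)\le Q(\beta_0)-\lambda\|\beta-\beta_0\|^2$ on $\mathcal B$.
\end{description}

Let $\mathcal P$ be the class of data generating processes (DGPs) that satisfy these conditions. Condition (A1) is the sampling scheme of Galvao and Kato (2014), with a geometric mixing rate as in Hahn and Kuersteiner (2011). Since $\alpha(k)\le1/4$, any bound $C\rho^k$ with $\rho<1$ can be put in this form. Condition (A2) is the substantive restriction on the criterion, and in the usual models it requires bounded data. Conditions (A3) and (A4) say that the maxima are interior and well separated.

{\em Example 1}. Binary choice. Let $\ell=y\log F(a+x'\beta)+(1-y)\log\{1-F(a+x'\beta)\}$, where $F$ is the logistic or normal distribution function and $x_{it}$ is bounded. The regressors may include $y_{i,t-1}$. Then (A2) holds for small $r$. The inequalities in (A3) and (A4) follow from concavity if $\E[((1,x_{it}')')^{\otimes2}\mid c_i]$ is uniformly positive definite. The link, the lag order and the homogeneity of the slopes may all be wrong.

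{\em Example 2}. Linear regression. If $\ell=-(y-a-x'\beta)^2/2$ and the data are bounded, then $\beta_0$ is the coefficient of the best partial linear approximation studied by Galvao and Kato (2014).

\section{Asymptotic properties of a bias corrected estimator}

The profile criterion $\max_a\Lambda_i(\beta,a)$ is an analytic function of the conditional mean $\Lambda_i$. We therefore need to estimate an analytic function of a mean, almost without bias, from a single short time series. We begin with powers.

\subsection{Powers of a mean}

Let $Y_1,Y_2,\dots$ have common mean $y$. The obvious estimator of $y^k$ multiplies $k$ equally spaced observations. Mixing bounds its bias only by about $e^{-\kappa T/k}$, so a Taylor expansion built on it has a bias bound of order $\exp(-\gamma\sqrt T)$. We shall replace $T/k$ by $T/\log k$.

The idea is to estimate the generating function $1/(1-uy)=\sum_k u^ky^k$ by Newton's method. For any numbers $w,N,N'$,
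\begin{equation}
1-w(N+N'-NwN')=(1-wN)(1-wN'). \label{newton}
\end{equation}
Thus two approximations to $1/w$ can be combined into one whose error is the {\em product} of their errors. This applies whatever the source of the errors, and in particular to the errors caused by serial dependence within each approximation.

Define index sets $\mathcal C_j$, with largest element $L_j$, and polynomials $N_j(u)$ as follows. Start from $\mathcal C_1=\{1\}$ and $N_1(u)=1+uY_1$. Put $v_j=L_j+2^{j+1}$. Let $\mathcal C_j'$ be the translate of $\mathcal C_j$ that begins at $v_j+2^{j+1}$, and let $N_j'$ be $N_j$ computed on this translate. Set
\[
\mathcal C_{j+1}=\mathcal C_j\cup\{v_j\}\cup\mathcal C_j',\qquad N_{j+1}=N_j+N_j'-N_j\,(1-uY_{v_j})\,N_j'.
\]
By induction, $|\mathcal C_j|=2^j-1$ and $L_j\le j2^{j+1}$. For $k\ge2$, let $j(k)$ be the integer with $2k\le2^{j(k)}<4k$, and write the coefficient of $u^k$ in $N_{j(k)}$ as
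\[
U_k=\sum_{S\subset\mathcal C_{j(k)},\,|S|=k}\omega_k(S)\prod_{v\in S}Y_v .
\]
For example, $U_2=Y_1Y_5+Y_5Y_9-Y_1Y_9$. The weights $\omega_k(S)$ are universal integers, and $U_k$ uses only indices up to $8k\log_2(4k)$.

\begin{lemma}\label{lem:power}
We have $\sum_S|\omega_k(S)|\le36^k$. Suppose that $|Y_v|\le1$ and $\E[Y_v]=y$ for all $v$, and that $\alpha(g)\le\eta^g$ for all $g\ge1$, where $0<\eta\le1/8$. Then
\[
|\E[U_k]-y^k|\le(64\eta)^k .
\]
\end{lemma}

The bias is of order $\eta^k$, although most neighboring points of $\mathcal C_{j(k)}$ are only a bounded distance apart.

\subsection{Analytic functions of a mean}

Consider one time series $z_1,\dots,z_T$. Let $\mathbb X$ and $\mathbb F$ be real separable Banach spaces, and let $R\ge1$.

\begin{description}
\item[(B1)] The $z_t$ have a common marginal distribution and $\alpha(k)\le e^{-\kappa k}$. Moreover $X_t=\sum_{j\ge1}\xi_j(z_t)e_j$, where $|\xi_j|\le1$, $e_j\in\mathbb X$ and $\sum_j\|e_j\|\le1$. Put $\mu=\E[X_t]$.
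\item[(B2)] $\mathcal D\subset\mathbb X$ is open and contains the open ball of radius $1/R$ around $\mu$. The map $f:\mathcal D\to\mathbb F$ is smooth, with $\|D^kf(x)\|\le k!R^{k+1}$ for all $x\in\mathcal D$ and $k\ge0$.
\end{description}

Suppose that $T$ is a multiple of four; otherwise discard up to three periods. Divide the sample into four consecutive quarters, and let $(I,I')$ be one of the ordered pairs of quarters $(1,3),(3,1),(2,4),(4,2)$. Time is counted from the start of each quarter. Given an integer $b_0$ and a number $\varepsilon>0$, put
\[
K=\lfloor\varepsilon T/\log T\rfloor,\qquad b_k=\lfloor T/\{64k\log_2(4k)\}\rfloor\quad(2\le k\le K).
\]
From $I$ we compute a pilot $\tilde\mu$, the average of $X_{b_0v}$ over $v\in\mathcal C_{j_0}$, where $j_0$ is the largest $j$ with $b_0j2^{j+1}\le T/4$. From $I'$ we compute the average $\bar X_{I'}$ and the block averages
\[
\bar X_{k,v}=\frac1{b_k}\sum_{t=1}^{b_k}X_{2b_k(v-1)+t},\qquad v\in\mathcal C_{j(k)} .
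\]
These blocks fit in $I'$ by the choice of $b_k$. For $x\in\mathcal D$ define
\begin{equation}
\Phi(x)=f(x)+Df(x)[\bar X_{I'}-x]+\sum_{k=2}^K\sum_S\frac{\omega_k(S)}{k!}D^kf(x)\big[\bar X_{k,v}-x:v\in S\big], \label{Phi}
\end{equation}
and let $\Phi(x)=0$ for $x\notin\mathcal D$. The estimator $\hat f$ is the average of $\Phi(\tilde\mu)$ over the four pairs.

\begin{proposition}\label{prop:unit}
There are positive constants $b_0,\varepsilon,\gamma,C,T_0$, depending only on $(\kappa,R)$, such that under (B1) and (B2), for $T\ge T_0$,
\[
\hat f=f(\mu)+Df(\mu)\Big[\frac1T\sum_{t=1}^TX_t-\mu\Big]+\mathcal R,
\]
where
\[
\|\E[\mathcal R]\|\le Ce^{-\gamma T/\log T},\qquad \E[\|\mathcal R\|^2]\le C\Big(\frac{\log T}{T}\Big)^2 .
\]
\end{proposition}

The second bound shows that the correction does not affect the first order variance, although its order $K$ is almost proportional to $T$.

\subsection{The estimator}

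We apply this construction to each individual, with
\[
X_t=\ell(z_{it},\cdot,\cdot),\qquad \mu=\Lambda_i,\qquad f(x)=\max_{a\in\mathcal A}x(\cdot,a),\qquad \mathbb F=C^2(\mathcal B).
\]
Lemma \ref{lem:profile} in Appendix A specifies $\mathbb X$ and $\mathcal D$, and verifies (B1) and (B2) conditionally on $c_i$. Let $\hat Q_i(\cdot)$ be the resulting $\hat f$, and let $\hat\beta$ maximize $n^{-1}\sum_i\hat Q_i(\beta)$ over $\mathcal B$. Define $A=-\nabla^2Q(\beta_0)$ and
\[
s_{it}=\frac{d}{d\beta}\ell(z_{it},\beta,a_i(\beta))\Big|_{\beta=\beta_0},\qquad
d_{nT}=\begin{cases}nT,&\text{if }\E[s_{it}\mid c_i]=0\text{ a.s.},\\ n,&\text{otherwise}.\end{cases}
\]
In the first case let $\Sigma$ be the long run covariance matrix of $\{s_{it}\}_{t\ge1}$. In the second let $\Sigma=\E[\E[s_{it}\mid c_i]^{\otimes2}]$.

\begin{proposition}\label{prop:main}
Under (A1)--(A4) there is $\gamma>0$ such that, for every $T=T_n\to\infty$ and uniformly over $\mathcal P$,
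\begin{equation}
\hat\beta-\beta_0=\{A^{-1}+o_{\Pr}(1)\}\bigg\{\frac1{nT}\sum_{i=1}^n\sum_{t=1}^Ts_{it}+O_{\Pr}\Big(\frac{\log T}{T\sqrt n}\Big)+O\big(e^{-\gamma T/\log T}\big)\bigg\}. \label{expansion}
\end{equation}
If $T\ge(2/\gamma)\log n\log\log n$, then for each DGP in $\mathcal P$,
\[
\sqrt{d_{nT}}\,(\hat\beta-\beta_0)\stackrel{d}{\to}N(0,A^{-1}\Sigma A^{-1}).
\]
\end{proposition}

The limit is the one that would be obtained if the functions $a_i(\cdot)$ were known. The estimator depends on the constants in (A1)--(A3), but not on $d_{nT}$ or on any other feature of the DGP.

\begin{remark}[Relation with Galvao and Kato (2014)]
In Example 2, $s_{it}$ is the product of the conditionally demeaned regressor and the approximation error, so the two rates and the limit law are theirs. Proposition \ref{prop:main} extends these to nonlinear models and replaces $T\gg n^{1/3}$ or $T\gg n^{1/4}$ by (\ref{growth}). On the other hand, they allow polynomial mixing rates and unbounded data, which we do not.
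\end{remark}

\begin{remark}[Other parameters]
Averaging $\hat f$ over individuals estimates $\E[f(\E[X_{it}\mid c_i])]$ with the same bias bound. This covers, for instance, the mean of the individual-specific regression slopes or autocorrelations, when the data are bounded and the conditional covariance matrices are uniformly nonsingular.
\end{remark}

\begin{remark}[Sources of the method]
Expanding around a pilot and estimating each Taylor term by products over distinct observations is the principle of higher order influence functions (Robins, Li, Tchetgen and van der Vaart, 2008); see also Bonhomme, Jochmans, Newey and Weidner (2026). Identity (\ref{newton}) is the iteration of Schulz (1933). Cantor-like index sets were used by Merlev\`ede, Peligrad and Rio (2009) to prove Bernstein inequalities, and Lemma \ref{lem:dom} is a variant of their idea. The new step is to run Newton's iteration along such a set, so that the errors due to dependence multiply instead of adding up.
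\end{remark}

\section{Inference}

\subsection{Clustered covariance matrix estimator}

Define
\[
\hat A=-\frac1n\sum_{i=1}^n\nabla^2\hat Q_i(\hat\beta),\qquad \hat\Sigma_{nT}=\frac1{n^2}\sum_{i=1}^n\{\nabla\hat Q_i(\hat\beta)\}^{\otimes2}.
\]

\begin{proposition}\label{prop:ccm}
Suppose that (A1)--(A4) hold and $T\ge(2/\gamma)\log n\log\log n$. Then $\hat A\stackrel{\Pr}{\to}A$ and $d_{nT}\hat\Sigma_{nT}\stackrel{\Pr}{\to}\Sigma$. If $\Sigma$ is nonsingular, then
\[
(\hat A^{-1}\hat\Sigma_{nT}\hat A^{-1})^{-1/2}(\hat\beta-\beta_0)\stackrel{d}{\to}N(0,I_p).
\]
\end{proposition}

Hence $t$ and Wald statistics have their usual limits, and the user need not know which of the two rates applies.

\subsection{Necessity of the growth condition}

We now show that the rate $T/\log T$ is a limit on identification. The first result concerns the average of a function of the individual mean.

\begin{proposition}\label{prop:lower}
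Let $f(\mu)=\sum_{k\ge0}f_k\mu^k$ with real $|f_k|\le1$, and let $\kappa>0$ and $T\ge4$. There are two DGPs for $(c_i,\{X_{it}\})$, with $X_{it}\in\{-1,1\}$, that satisfy (A1) and give the same distribution to $(X_{i1},\dots,X_{iT})$, and whose values of $\E[f(\E[X_{it}\mid c_i])]$ differ by $2\delta_T$, where for every $4\le k\le T$,
\begin{equation}
\delta_T\ge\bigg\{\frac{|f_k|}{9(32T^4)^k}-T^{-T}\bigg\}\exp\bigg\{-\frac{2\kappa T}{\log((k-1)/2)}\bigg\}. \label{lower}
\end{equation}
\end{proposition}

For $f(\mu)=\mu^k$ and large $T$, the exponent in (\ref{lower}) is of order $T/\log k$. This matches Lemma \ref{lem:power} applied to an equally spaced subsequence. Linear regression involves only products of two means, so the logarithm cannot be seen there. In a nonlinear model, $k$ can grow like a power of $T$.

\begin{proposition}\label{prop:logit}
Consider the logit criterion with one binary regressor, $\mathcal B=[-2,6]$ and $\mathcal A=[-10,10]$. There are absolute constants $r,M,\lambda$ for which the following holds. For every $\kappa>0$ and all large $T$, the class $\mathcal P$ contains two DGPs that give the same distribution to $\{z_{it}:i\le n,\,t\le T\}$ for every $n$, and whose pseudo-true parameters differ by at least $\exp(-5\kappa T/\log T)$.
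\end{proposition}

Combining the upper and lower bounds gives the required panel length.

\begin{corollary}\label{cor}
Under (A1)--(A4), if $T\ge(2/\gamma)\log n\log\log n$, then $\hat\beta-\beta_0=O_{\Pr}(n^{-1/2})$ uniformly over $\mathcal P$. In the setting of Proposition \ref{prop:logit}, if $T\le(11\kappa)^{-1}\log n\log\log n$, then no estimator has this property.
\end{corollary}

\begin{remark}[Role of the mixing condition]
The lower bound does not exploit the weakness of $\alpha$-mixing. Given $c_i$, the processes that we construct satisfy $|\Pr(A\cap B)-\Pr(A)\Pr(B)|\le e^{-\kappa k}\Pr(A)\Pr(B)$ for events $k$ periods apart. So the threshold is the same under geometric $\beta$-, $\phi$- or $\psi$-mixing. In Proposition \ref{prop:logit} the regressor is even randomly assigned.
\end{remark}

\begin{remark}[Sources of the method]
The passage from an approximation problem to a pair of mixing distributions is standard; see Lepski, Nemirovski and Spokoiny (1999). We parametrize processes by their centered moments (Saulis and Statulevi\v{c}ius, 1991), also called Boolean cumulants. The positivity argument in Lemma \ref{lem:exist} is of the type used for the local lemma (Shearer, 1985). The main step is to assign a time scale to each set of periods by a stopping rule.
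\end{remark}

\section{Concluding remarks}

We have studied nonlinear FE estimation when the dynamics are only known to be stationary and geometrically mixing. The incidental parameters bias can be reduced to $\exp(-\gamma T/\log T)$ at no first order cost in variance, and the order of this exponent cannot be improved in the logit model. Consequently, root-$n$ inference that is robust to misspecification requires, and can be achieved with, a number of periods of order $\log n\log\log n$.

The constants in the two bounds do not match, and we have not tried to optimize them. We make no claim about the performance of the estimator at the sample sizes met in practice. The exact constant, a data-driven choice of $(b_0,\varepsilon)$ and the extension to unbounded criteria remain open.

\appendix

\section{Proofs for Section 3}

\subsection{Inequalities for $\alpha$-mixing sequences}

We use two standard facts, neither of which requires stationarity.

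\begin{theorem}[Doukhan, 1994, Sections 1.2.2 and 1.4]\label{thm:mix}
(i) Let $\xi$ and $\zeta$ be bounded functions of the past and the future of a sequence, separated by $g$ periods. Then $|\E[\xi\zeta]-\E[\xi]\E[\zeta]|\le4\alpha(g)\|\xi\|_\infty\|\zeta\|_\infty$. (ii) If $\xi_1,\dots,\xi_m$ are centered, bounded by $2$ and have $\alpha(g)\le e^{-\kappa g}$, then $\|m^{-1}\sum_t\xi_t\|_8\le Cm^{-1/2}$, where $C$ depends only on $\kappa$.
\end{theorem}

For complex variables, (i) holds with $16$ in place of $4$. For $[0,1]$-valued variables the covariance is at most $\alpha(g)$, as one sees by writing $\xi=\int_0^11\{\xi>s\}ds$. Under (B1), Minkowski's inequality extends (ii) to averages of $X_t-\mu$ over any $m$ distinct periods.

\begin{lemma}\label{lem:dom}
If $\zeta_1,\zeta_2,\dots$ take values in $[0,1]$ and $\alpha(g)\le\eta^g$ with $\eta\le1/2$, then
\[
\E\Big[\prod_{v\in\mathcal C_j}\zeta_v\Big]\le\prod_{v\in\mathcal C_j}(\E[\zeta_v]+\eta).
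\]
\end{lemma}

\begin{proof}
The case $j=1$ is clear. Assume the claim for $j$, and let $\Pi$ and $\Pi'$ be the right sides for $\mathcal C_j$ and $\mathcal C_j'$. Two applications of the covariance inequality bound the left side for $\mathcal C_{j+1}$ by $\Pi\Pi'\E[\zeta_{v_j}]+2\eta^{2^{j+1}}$. Since $\Pi,\Pi'\ge\eta^{2^j-1}$, the last term is at most $\eta\Pi\Pi'$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:power}}

Regard $N_j$ as a polynomial in the variables $uY_v$, and let $\nu_j$ be the sum of the absolute values of its coefficients. Then $\nu_1=2$ and $\nu_{j+1}\le2\nu_j+2\nu_j^2$, so $\nu_j\le6^{2^{j-1}}/3$ by induction. As $2^{j(k)}<4k$, the first claim follows.

Let $u$ be complex with $|u|=\eta$. Put $w=1-uy$, $r_j=1-w\E[N_j]$ and $r_j'=1-w\E[N_j']$. The three factors of $N_j(1-uY_{v_j})N_j'$ are bounded by $\nu_j$, $2$ and $\nu_j$, and consecutive factors are $2^{j+1}$ periods apart. By Theorem \ref{thm:mix}(i), the mean of this product is within $64\nu_j^2\eta^{2^{j+1}}$ of $\E[N_j]\,w\,\E[N_j']$. Using (\ref{newton}) and $|w|\le2$, we obtain
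\[
|r_{j+1}|\le|r_j||r_j'|+15\cdot6^{2^j}\eta^{2^{j+1}} .
\]
We claim that $|r_j|\le\frac12(8\eta)^{2^j}$ for every sequence satisfying the hypotheses. This holds for $r_1=(uy)^2$. If it holds at level $j$, it also applies to $r_j'$, and then it holds at level $j+1$ because $15\cdot6^{2^j}\le\frac14\,64^{2^j}$.

Since $|w|\ge1/2$, it follows that $|\E[N_j(u)]-(1-uy)^{-1}|\le(8\eta)^{2^j}$ on the circle $|u|=\eta$. Cauchy's inequality for the coefficient of $u^k$, with $2^{j(k)}\ge2k$ and $8\eta\le1$, gives
\[
|\E[U_k]-y^k|\le\eta^{-k}(8\eta)^{2k}=(64\eta)^k .
\]
\qed

\subsection{Proof of Proposition \ref{prop:unit}}

Each quarter serves once as $I'$. It therefore suffices to prove both bounds for
\[
\mathcal R=\Phi(\tilde\mu)-f(\mu)-Df(\mu)[\bar X_{I'}-\mu].
\]
We shall choose a radius $\delta\le1/(2R)$, then $b_0$, and then $\varepsilon\le1/200$. Constants $C,C_1$ depend only on $(\kappa,R)$, while $C'$ may also depend on $(\delta,b_0)$. For large $T$ and $2\le k\le K$,
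\begin{equation}
b_k\ge\frac{T}{200k\log T}\ge\frac1{200\varepsilon}. \label{bk}
\end{equation}
The blocks that define $\bar X_{k,v}$ and $\bar X_{k,v+g}$ are at least $b_kg$ periods apart. So the sequence of blocks has $\alpha(g)\le\eta_k^g$ with $\eta_k=e^{-\kappa b_k}$, and $\eta_k\le1/8$ for small $\varepsilon$. By (B2) and Lemma \ref{lem:power}, $\|\Phi(x)\|\le C^K$ whenever $\|x\|\le1$.

{\bf Step 1}: (the pilot) Let $m=|\mathcal C_{j_0}|$, so that $m\ge T/(C'\log T)$. Put $\Delta=\|\tilde\mu-\mu\|$ and $G=\{\Delta\le\delta\}$. Choose $b_0$ with $e^{2-\kappa b_0}\le\delta^2/4$. Write $\xi_{jv}=\xi_j(z_{b_0v})-\E[\xi_j(z_1)]$. Lemma \ref{lem:dom} applied to $\exp(\pm\delta\xi_{jv}-2\delta)$, together with Hoeffding's lemma, gives
\[
\E\Big[\exp\Big(\pm\delta\sum_{v\in\mathcal C_{j_0}}\xi_{jv}\Big)\Big]\le(e^{\delta^2/2}+\delta^2/4)^m\le e^{3m\delta^2/4}.
\]
Since $m\Delta\le\sum_j\|e_j\||\sum_v\xi_{jv}|$, convexity yields $\E[e^{m\delta\Delta}]\le2e^{3m\delta^2/4}$. By Markov's inequality and Theorem \ref{thm:mix}(ii),
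\begin{equation}
\Pr(G^c)\le2e^{-m\delta^2/4},\qquad\|\Delta\|_8^2\le C'\log T/T. \label{pilot}
\end{equation}
Hence, once $\varepsilon$ is small enough, $C^K\Pr(G^c)^{1/2}\le2e^{-T/(C'\log T)}$. The event $G^c$ is then negligible in both bounds.

{\bf Step 2}: (the second moment) On $G$, the first two terms of $\Phi(\tilde\mu)$ differ from $f(\mu)+Df(\mu)[\bar X_{I'}-\mu]$ by at most $C(\Delta^2+\Delta\|\bar X_{I'}-\mu\|)$. This has $L^2$ norm at most $C'\log T/T$.

Fix $k\ge2$ and put $W_v=\|\bar X_{k,v}-\mu\|$, so that $W_v\le2$ and $\|W_v\|_8\le Cb_k^{-1/2}$. The $k$-th term of $\Phi(\tilde\mu)$ has norm at most $R^{k+1}\sum_S|\omega_k(S)|\prod_{v\in S}(W_v+\Delta)$. Split $S$ into two points $v',v''$ and a set $S'$ of $k-2$ points. On $G$,
\[
\prod_{v\in S}(W_v+\Delta)\le(W_{v'}+\Delta)(W_{v''}+\Delta)\prod_{v\in S'}(W_v+\delta).
\]
Apply Lemma \ref{lem:dom} with $\zeta_v=\{(W_v+\delta)/3\}^4$ for $v\in S'$ and $\zeta_v=1$ otherwise. Because $|\mathcal C_{j(k)}|<4k$ and $\eta_k\le Cb_k^{-2}$, the last product has $L^4$ norm at most $C^k(\delta+b_k^{-1/2})^{k-2}$. By H\"older's inequality, (\ref{bk}) and (\ref{pilot}), the $k$-th term multiplied by $1_G$ has $L^2$ norm at most
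\[
C'\,\frac{k\log T}{T}\,\{C_1(\delta+\sqrt\varepsilon)\}^{k-2}.
\]
Take $\delta$ and $\sqrt\varepsilon$ at most $1/(4C_1)$. Summing over $k$ proves the bound on $\E[\|\mathcal R\|^2]$.

{\bf Step 3}: (the bias for a fixed pilot) Let $x=\sum_jt_je_j$ be nonrandom, with $|t_j|\le1$ and $\|x-\mu\|\le\delta$. Then $\bar X_{k,v}-x=2\sum_jY_{vj}e_j$, where $|Y_{vj}|\le1$ and $y_j=\E[Y_{vj}]$ does not depend on $v$. Fix indices $j_1,\dots,j_k$, and for $\sigma\in\{-1,1\}^k$ put $Y_v^\sigma=k^{-1}\sum_l\sigma_lY_{vj_l}$. By polarization, the average of $\prod_lY_{v_lj_l}$ over all orderings $(v_1,\dots,v_k)$ of $S$ equals
\[
\frac{k^k}{k!\,2^k}\sum_\sigma\sigma_1\cdots\sigma_k\prod_{v\in S}Y_v^\sigma .
\]
The same identity holds with the $Y_{vj}$ replaced by their means. Multiply by $\omega_k(S)$, sum over $S$, and apply Lemma \ref{lem:power} to each $Y^\sigma$. The expectation of the result is within $(64e\eta_k)^k$ of $y_{j_1}\cdots y_{j_k}$.

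Since $D^kf(x)$ is symmetric and $\sum_j\|e_j\|\le1$, the mean of the $k$-th term of (\ref{Phi}) is therefore within $(C\eta_k)^k$ of $D^kf(x)[\mu-x,\dots,\mu-x]/k!$. By Taylor's formula, $R\delta\le1/2$ and (\ref{bk}),
\begin{equation}
\|\E[\Phi(x)]-f(\mu)\|\le R2^{-K}+C^Ke^{-\kappa T/(200\log T)}. \label{fixedbias}
\end{equation}

{\bf Step 4}: (separating the pilot) Expand (\ref{Phi}) by multilinearity, writing each average over $I'$ in terms of the $e_j$. This gives $1_G\Phi(\tilde\mu)=\sum_l g_l(\tilde\mu)h_l$, where the $g_l$ are $\mathbb F$-valued, the $h_l$ are real functions of the data in $I'$, and $\sum_l\sup\|g_l\|\sup|h_l|\le C^K$. The quarters $I$ and $I'$ are at least $T/4$ periods apart. Apply Theorem \ref{thm:mix}(i) to each term, after composing with a linear functional of norm one. We find that $\E[1_G\Phi(\tilde\mu)]$ is within $4C^Ke^{-\kappa T/4}$ of the value it would take if the two quarters were independent. By (\ref{fixedbias}) and Step 1, for small $\varepsilon$ we conclude that $\|\E[\mathcal R]\|=\|\E[\Phi(\tilde\mu)]-f(\mu)\|\le C'e^{-\gamma T/\log T}$ for some $\gamma>0$. \qed

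\subsection{Proof of Proposition \ref{prop:main}}

We first verify the conditions of Proposition \ref{prop:unit}.

\begin{lemma}\label{lem:profile}
Under (A1)--(A3) there are $\mathbb X$, $\mathcal D$ and $R$, depending only on $\mathcal B,\mathcal A,r,M,\lambda$, such that (B1) and (B2) hold given $c_i$ for the choices in Section 3.3. Moreover, $f(\Lambda_i)$ is uniformly bounded in $C^3(\mathcal B)$, and $Df(\Lambda_i)[x](\beta)=x(\beta,a_i(\beta))$.
\end{lemma}

\begin{proof}
Let $\mathbb H_s$ be the real Hilbert space of square integrable holomorphic functions on $\Omega_s$ that are real at real points, and take $\mathbb X=\mathbb H_{r/2}$. Point evaluations are uniformly bounded on compact subsets of $\Omega_s$. Hence the restriction maps $\mathbb H_r\to\mathbb H_{3r/4}$ and $\mathbb H_{3r/4}\to\mathbb H_{r/2}$ are Hilbert--Schmidt, and their composition is of trace class. The functions $\ell(z,\cdot,\cdot)$ are bounded in $\mathbb H_r$. The singular value decomposition of the composition thus gives the expansion in (B1), after the norm of $\mathbb X$ is multiplied by a constant.

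Let $\mathcal D_0$ be the set of $x_0\in\mathbb X$ that are bounded by $M$ and have the property required of $\Lambda_i$ in (A3). Fix $x_0\in\mathcal D_0$ and $\beta_1\in\mathcal B$, and let $a_1$ be the corresponding maximizer. The Hessian $H=\partial_a^2x_0(\beta_1,a_1)$ satisfies $\|H^{-1}\|\le1/(2\lambda)$. On $\Omega_{r/4}$, an element $x$ of the complexification of $\mathbb X$ and its derivatives up to order three are bounded by $C\|x\|$. So we can choose $\rho_1>0$ and then $\rho_2>0$, independently of $(x_0,\beta_1)$, such that
\[
a\mapsto a-H^{-1}\partial_ax(\beta,a)
\]
maps the complex ball $\|a-a_1\|\le\rho_1$ into itself with Lipschitz constant $1/2$, for all complex $(x,\beta)$ with $\|x-x_0\|<\rho_2$ and $\|\beta-\beta_1\|<\rho_2$. The fixed point $a(x,\beta)$ is holomorphic, and $x(\beta,a(x,\beta))$ is holomorphic and bounded.

For real $x$ and $\beta\in\mathcal B$ in this range, $x(\beta,\cdot)$ is within $C\rho_2$ of $x_0(\beta_1,\cdot)$ on $\mathcal A$. If $2C\rho_2<\lambda\rho_1^2$, every maximizer of $x(\beta,\cdot)$ lies in the ball and hence equals $a(x,\beta)$. Thus $f(x)(\beta)=x(\beta,a(x,\beta))$. Let $\mathcal D$ be the open $\rho_2/2$-neighborhood of $\mathcal D_0$. Cauchy's estimates bound $D^kf(x)$ and its first three derivatives in $\beta$ by $k!R^{k+1}$ on $\mathcal D$, for some $R\ge2/\rho_2$. This gives (B2). The formula for $Df$ is the envelope theorem.
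\end{proof}

By Lemma \ref{lem:profile} and Proposition \ref{prop:unit}, applied given $c_i$,
\begin{equation}
\hat Q_i(\beta)=\frac1T\sum_{t=1}^T\ell(z_{it},\beta,a_i(\beta))+\mathcal R_i(\beta), \label{Qi}
\end{equation}
where the $\mathcal R_i$ are i.i.d.\ and obey the bounds of Proposition \ref{prop:unit} in $C^2(\mathcal B)$. Also $\E[\|\hat Q_i-f(\Lambda_i)\|^2]\le C/T$ by Theorem \ref{thm:mix}(ii). The $f(\Lambda_i)$ are i.i.d., have mean $Q$ and are bounded in $C^3(\mathcal B)$. Hence $n^{-1}\sum_i\hat Q_i\to Q$ in $C^2(\mathcal B)$ in probability, uniformly over $\mathcal P$.

By (A4), $\hat\beta$ is uniformly consistent and $\|A^{-1}\|\le1/(2\lambda)$. Expanding the first order condition gives
\[
\hat\beta-\beta_0=\{A^{-1}+o_{\Pr}(1)\}\frac1n\sum_{i=1}^n\{\bar s_i+\nabla\mathcal R_i(\beta_0)\},\qquad\bar s_i=\frac1T\sum_{t=1}^Ts_{it}.
\]
The average of $\nabla\mathcal R_i(\beta_0)$ has mean $O(e^{-\gamma T/\log T})$ and variance $O\{(\log T)^2/(nT^2)\}$. This proves (\ref{expansion}).

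If $T\ge(2/\gamma)\log n\log\log n$, then $\gamma T/\log T\ge(2-o(1))\log n$, and so $\sqrt{nT}e^{-\gamma T/\log T}\to0$. Finally, $s_{it}$ is bounded and $\E[s_{it}]=\nabla Q(\beta_0)=0$. By Theorem \ref{thm:mix} applied given $c_i$, in both cases the i.i.d.\ vectors $(d_{nT}/n)^{1/2}\bar s_i$ have bounded fourth moments, and their covariance matrix converges to $\Sigma$. Lyapunov's central limit theorem completes the proof. \qed

\section{Proofs for Section 4}

\subsection{Proof of Proposition \ref{prop:ccm}}

The convergence of $\hat A$ follows from the convergence in $C^2(\mathcal B)$ shown above. By (\ref{Qi}),
\[
\|\nabla\hat Q_i(\hat\beta)-\bar s_i\|\le C\|\mathcal R_i\|+C\|\hat Q_i\|\,\|\hat\beta-\beta_0\|.
\]
Therefore
\[
\frac{d_{nT}}{n^2}\sum_{i=1}^n\|\nabla\hat Q_i(\hat\beta)-\bar s_i\|^2=O_{\Pr}\Big\{\frac{(\log T)^2}{T}+\frac1n\Big\}=o_{\Pr}(1).
\]
The fourth moment bound gives $d_{nT}n^{-2}\sum_i\bar s_i^{\otimes2}\stackrel{\Pr}{\to}\Sigma$. The claims follow from the Cauchy--Schwarz inequality and Slutsky's lemma. \qed

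\subsection{Proof of Proposition \ref{prop:lower}}

For a finite set $B\subset\mathbb Z$, write $x_B=\prod_{t\in B}x_t$. The {\em gaps} of $B$ are the differences between its consecutive elements. We write $B<B'$ if $\max B<\min B'$. A {\em pattern} is a nonempty finite set considered up to translation. The following lemma supplies a large family of mixing processes.

\begin{lemma}\label{lem:exist}
Let $w$ be a real function on patterns that vanishes on those of diameter at least $T$, and suppose that $W=\sum_B|w(B)|\le1/(4T)$, the sum being over patterns. Then there is a stationary $\{-1,1\}$-valued process with
\begin{equation}
\E[X_S]=\sum_{j\ge1}\ \sum_{\substack{S=B_1\cup\dots\cup B_j\\ B_1<\dots<B_j}}w(B_1)\cdots w(B_j) \label{moments}
\end{equation}
for all nonempty finite $S$. For events $A$ and $A'$ that are $l$ periods apart,
\[
|\Pr(A\cap A')-\Pr(A)\Pr(A')|\le4T\,\Pr(A)\Pr(A')\sum_{B\text{ has a gap}\ \ge l}|w(B)|.
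\]
\end{lemma}

\begin{proof}
For an interval $I$ of integers and $x\in\{-1,1\}^I$, let
\[
Z_I(x)=1+\sum_{j\ge1}\ \sum_{B_1<\dots<B_j\text{ in }I}\ \prod_{i=1}^jw(B_i)x_{B_i}.
\]
Separating the terms that contain the last point gives
\[
Z_{[a,t]}=Z_{[a,t-1]}+\sum_{B\subset[a,t],\ \max B=t}w(B)x_BZ_{[a,\min B-1]}.
\]
We claim that $Z_{[a,t]}\ge(1-2W)Z_{[a,t-1]}>0$. If this holds before time $t$, then $Z_{[a,\min B-1]}\le(1-2W)^{-T}Z_{[a,t-1]}\le2Z_{[a,t-1]}$ whenever $w(B)\ne0$, and the claim follows at $t$. The same argument works from the left. So $Z_I>0$, and removing at most $T$ points from one end of $I$ at most doubles $Z_I$.

It follows that $2^{-|I|}Z_I$ is a probability mass function with moments (\ref{moments}). These moments are translation invariant and do not depend on $I$, so they define a stationary process.

Now let $I=[a,0]$ and $J=[l,b]$. The joint density on $I\cup J$, relative to the uniform distribution, consists of the terms of $Z_{[a,b]}$ in which every $B_i$ lies in $I\cup J$. At most one $B_i$ meets both $I$ and $J$. The density therefore equals
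\[
Z_IZ_J+\sum_Bw(B)x_BZ_{[a,\min B-1]}Z_{[\max B+1,b]},
\]
where the sum is over sets $B\subset I\cup J$ that meet both. Such a set has a gap of at least $l$, and each pattern with $w(B)\neq0$ occurs at most $T$ times. Each term is at most $4|w(B)|Z_IZ_J$ in absolute value. This proves the inequality for cylinder events, and hence for all events.
\end{proof}

{\bf Step 1}: (a family of processes) Fix $1\le g\le T$. Cutting a set $S$ at all gaps larger than $g$ divides it into its {\em $g$-clusters}. To each pattern $B$ of diameter less than $T$ with no gap larger than $g$, attach a number $\theta_B\in[1,1+e^{-\kappa g}]$. Write $\theta_\bullet$ for the number attached to a single point. For $|\rho|\le\rho_0=1/(16T)$ and sets of diameter less than $T$, define
\[
m(S)=\rho^{|S|}\prod_{g\text{-clusters }B\text{ of }S}\theta_B,\qquad
w(S)=\sum_{j\ge1}(-1)^{j-1}\sum_{\substack{S=B_1\cup\dots\cup B_j\\ B_1<\dots<B_j}}m(B_1)\cdots m(B_j),
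\]
and put $w=0$ on other sets. By inclusion--exclusion over the cut points, the right side of (\ref{moments}) equals $m(S)$ for $S\subset\{1,\dots,T\}$.

If $S$ has a gap larger than $g$, the terms of $w(S)$ with and without a cut at that gap cancel, so $w(S)=0$. If $|S|=s\ge2$, the $2^{s-1}$ signs sum to zero, and each product is $\rho^s$ times a number in $[1,1+2^se^{-\kappa g}]$. Hence $|w(S)|\le(4\rho_0)^se^{-\kappa g}$. There are at most $T^{s-1}$ relevant patterns of size $s$, so
\[
\sum_{|B|\ge2}|w(B)|\le\frac{e^{-\kappa g}}{12T},\qquad W\le\frac1{8T}+\frac1{12T}\le\frac1{4T}.
\]
Lemma \ref{lem:exist} gives a stationary process $P_{g,\rho,\theta}$ with mean $\rho\theta_\bullet$. Its mixing coefficient at lag $l$ is at most $e^{-\kappa g}$ for $l\le g$ and is zero for $l>g$, so it is at most $e^{-\kappa l}$.

Let $\mathcal M$ consist of all these processes and of the i.i.d.\ processes with mean in $[-2\rho_0,2\rho_0]$. We identify $\mathcal M$ with its parameter space, a finite disjoint union of compact rectangles. Write $\mu(P)$ for the mean of $P$, and define
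\[
\delta_T=\min_h\max_{P\in\mathcal M}|\E_P[h(X_1,\dots,X_T)]-f(\mu(P))|.
\]
If $\delta_T>0$, the Hahn--Banach and Riesz theorems give a signed measure on $\mathcal M$ of total variation one that annihilates every function $P\mapsto\E_P[h]$ and integrates $f(\mu(P))$ to $\delta_T$. Taking $h=1$ shows that it has the form $(\nu_1-\nu_0)/2$ for probability measures $\nu_0$ and $\nu_1$. Draw $c_i$ from $\nu_0$ or $\nu_1$, and let $\{X_{it}\}$ follow the process $c_i$. These are the required DGPs. (If $\delta_T=0$, take $\nu_0=\nu_1$.) It remains to prove (\ref{lower}).

{\bf Step 2}: (isolating degree $k$) Let $h=\sum_{S\subset\{1,\dots,T\}}h_Sx_S$ attain $\delta_T$, and put $\bar h_k=\sum_{|S|=k}h_S$. A polynomial of degree at most $T$ that is bounded by one on $[-1,1]$ is bounded at a complex point $z$ by $(|z|+\sqrt{1+|z|^2})^T\le e^{T|z|}$, by Bernstein's inequality. Cauchy's inequality on $|z|=1/T$ bounds its $k$-th coefficient by $eT^k$. For a polynomial bounded by one on $[-\rho_0,\rho_0]$, the bound becomes $e(16T^2)^k$.

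Under the i.i.d.\ process with mean $\rho$, we have $\E[h]=\sum_k\bar h_k\rho^k$. On $[-\rho_0,\rho_0]$ this is within $\delta_T+T^{-T}$ of $\sum_{k\le T}f_k\rho^k$. Hence
\begin{equation}
|\bar h_k-f_k|\le e(16T^2)^k(\delta_T+T^{-T}). \label{iid}
\end{equation}
Next, the expectations of $h$ under $P_{g,\rho,\theta}$ and under the i.i.d.\ process with the same mean differ by at most $2\delta_T$. The coefficient of $\rho^k$ in this difference is
\[
H_g(\theta)=\sum_{|S|=k}h_S\prod_{g\text{-clusters }B\text{ of }S}\theta_B\ -\ \bar h_k\theta_\bullet^k .
\]
So $|H_g(\theta)|\le2e\delta_T(16T^2)^k$ whenever all $\theta_B\in[1,1+e^{-\kappa g}]$.

{\bf Step 3}: (isolating a type) The {\em $g$-type} of $S$ is the vector $\tau=(\tau_B)$, where $\tau_B$ is the number of $g$-clusters of $S$ with pattern $B$. Let $\tau$ be the $g$-type of a $k$-set with $J=\sum_B\tau_B<k$ clusters. The coefficient of $\prod_B\theta_B^{\tau_B}$ in $H_g$ is the sum of $h_S$ over all $S$ of $g$-type $\tau$.

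Every monomial $\prod_B\theta_B^{\tau_B'}$ of $H_g$ satisfies $\sum_B|B|\tau_B'=k$. So if $\tau'\ne\tau$, then $\tau_B'<\tau_B$ for some $B$. Starting from $\theta=(1,\dots,1)$, take $\tau_B$ forward differences in each variable $\theta_B$, with step $e^{-\kappa g}/k$. This annihilates all the other monomials, and evaluates $H_g$ only where the bound of Step 2 holds. Therefore
\begin{equation}
\Big|\sum_{S\text{ of }g\text{-type }\tau}h_S\Big|\le(2k)^Je^{\kappa gJ}\cdot2e\delta_T(16T^2)^k. \label{type}
\end{equation}

{\bf Step 4}: (choosing the scale) Let $J_g(S)$ be the number of $g$-clusters of a $k$-set $S\subset\{1,\dots,T\}$. Then $J_g(S)-1$ is the number of gaps larger than $g$, and the gaps sum to less than $T$. Consequently $\sum_{g=1}^TJ_g(S)\le2T$, and $J_g(S)<k$ for $g\ge g_0=\lceil T/(k-1)\rceil$. Since $\sum_{g=g_0}^Tg^{-1}\ge\log((k-1)/2)$, some $g\in[g_0,T]$ satisfies
\[
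gJ_g(S)\le\Gamma:=\frac{2T}{\log((k-1)/2)}.
\]
Let $g(S)$ be the smallest such $g$.

The $g$-type of $S$ determines $J_{g'}(S)$ for every $g'\le g$, and hence determines whether $g(S)=g$. So the $k$-sets are partitioned into at most $T^k$ classes, each of which consists of {\em all} the sets of some $g$-type with $J<k$ and $gJ\le\Gamma$. Summing (\ref{type}) over these classes gives
\[
|\bar h_k|\le2e\delta_T(32T^4)^ke^{\kappa\Gamma}.
\]
Together with (\ref{iid}), this yields $|f_k|\le9(32T^4)^k(\delta_Te^{\kappa\Gamma}+T^{-T})$, which is (\ref{lower}). \qed

\subsection{Proof of Proposition \ref{prop:logit}}

Apply Proposition \ref{prop:lower} to
\[
f(\mu)=\frac54-\frac34\sqrt{1+\mu^2/36}.
\]
Here $|f_k|\le1$ for all $k$, and $|f_k|\ge7^{-k}$ for large even $k$. Taking an even $k\sim\sqrt T$ in (\ref{lower}) gives $\delta_T\ge\exp(-5\kappa T/\log T)$ for large $T$. Let $\mu_i=\E[X_{it}\mid c_i]$, and let $\bar f\in(0,1/2]$ be the value of $\E[f(\mu_i)]$ under the first DGP.

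Under both DGPs, let the $x_{it}$ be i.i.d.\ Bernoulli$(1/2)$, independent of the $c_i$ and $X_{it}$. Given all these variables, draw the $y_{it}\in\{0,1\}$ independently, with success probability
\[
\frac12+\frac{X_{it}}{16}+\Big(x_{it}-\frac12\Big)\bar f\ \in\ \Big[\frac18,\frac78\Big].
\]
The panel of $z_{it}=(y_{it},x_{it})$ has the same distribution under the two DGPs. The mixing bound passes from $\{X_{it}\}$ to $\{z_{it}\}$ by conditioning on the former, so (A1) holds. Condition (A2) holds with $r=1$.

Write $\pi_x=\Pr(y_{it}=1\mid x_{it}=x,c_i)$. The function $\Lambda_i$ is uniformly strongly concave on $\mathcal B\times\mathcal A$. At $a_i(\beta)$, the fitted probabilities $q_0,q_1$ satisfy
\begin{equation}
q_0+q_1=\pi_0+\pi_1=1+\mu_i/8, \label{fit}
\end{equation}
so $|a_i(\beta)|\le6+\log7<9$. Each individual profile criterion is strongly concave and peaks at the log odds ratio of $(\pi_1,\pi_0)$, which lies in $[0,4]$. Hence $\beta_0\in[0,4]$, and (A3) and (A4) hold with absolute constants.

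By (\ref{fit}), the derivative of the individual profile criterion is
\[
\frac{\pi_1-q_1}2=\frac{\bar f-(q_1-q_0)}4 .
\]
At $\beta=\log9$ we have $q_1(1-q_0)=9q_0(1-q_1)$. With (\ref{fit}), this shows that $d=q_1-q_0$ solves $d^2-\frac52d+1-\mu_i^2/64=0$. Since $d<1$, we get $d=f(\mu_i)$. Therefore
\[
Q'(\log9)=\frac{\bar f-\E[f(\mu_i)]}4 .
\]
Under the first DGP this is zero, so $\beta_0=\log9$. Under the second it has absolute value $\delta_T/2$. Since $|Q''|\le1/8$, we then have $|\beta_0-\log9|\ge4\delta_T$. \qed

\subsection{Proof of Corollary \ref{cor}}

The first claim follows from (\ref{expansion}), because the $\bar s_i$ are centered and uniformly bounded. For the second, any estimator has the same distribution under the two DGPs of Proposition \ref{prop:logit}. Under one of them, its error is at least $\frac12\exp(-5\kappa T/\log T)$ with probability at least $1/2$. If $T\le(11\kappa)^{-1}\log n\log\log n$, this bound is at least $n^{-5/11-o(1)}$, which is of larger order than $n^{-1/2}$. \qed

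\end{document}
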